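# Phase retrieval from local correlation measurements with few masks per shift

Claude

*Autonomous unpublished manuscript*

***Abstract*—Block Phase Retrieval with masks of length $\delta$ and shift length $p$ recovers a band of the lifted signal by linear inversion, which takes $p(2\delta-p)$ masks. For $p\mid\delta$ and $\delta\ge2p$, we show that $p\,\mathrm{polylog}(\delta/p)$ masks suffice to recover this band for every signal by semidefinite programming. The noise bound is independent of the signal length and is optimal up to logarithmic factors. If a much larger noise constant is accepted, $4p$ explicit masks determine the band. When $\delta/p\ge\log_2\delta+3$, no smaller family does so for all signal lengths.**

## I. INTRODUCTION

### A. Phase Retrieval

A ptychographic experiment moves a small illuminated window across an object $x_0\in\mathbb C^d$ and records intensities at each position. Block Phase Retrieval (BPR) [2], [3] treats such data in two stages. It first solves a linear system for the entries of $x_0x_0^*$ near the diagonal, and then extracts $x_0$ from them.

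Melnyk, Filbir and Krahmer [1] and Preskitt and Saab [4] extended BPR to shifts of length $p$. As observed in [1], the linear system can be invertible only if there are at least $p(2\delta-p)$ masks. We determine how far this number drops once the first stage is allowed to be nonlinear.

### B. Local correlation measurements with few masks

Throughout, $p$ divides $\delta$ and $d$, and $2p\le\delta\le d/2$. We write $\delta'=\delta/p$, $d'=d/p$, $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n-1\}$. The letters $C,c$ denote positive absolute constants, and $\|\cdot\|_*$ is the nuclear norm.

Signals are $d$-periodic sequences, and the windows are $W_\ell=\ell p+[\delta]$. A *band matrix* is an array $Z$ indexed by $\bigcup_\ell W_\ell\times W_\ell$ with $Z_{i+d,j+d}=Z_{ij}$. Its norm $\|Z\|_F$ is taken over one period, and $Z_\ell$ is its block on $W_\ell\times W_\ell$. Let $T=T_\delta^p$ denote restriction to the band. Masks $m_1,\dots,m_K\in\mathbb C^\delta$ define the measurements
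$$y=\mathcal A(X_0)+\mathbf n,\qquad X_0=T(x_0x_0^*),\qquad \mathcal A(Z)_{\ell,j}=m_j^*Z_\ell m_j, \tag{I.1}$$
where $\ell\in[d']_0$, $j\in[K]$ and $\mathbf n$ is noise.

No choice of masks can reveal more than $X_0$. We call the masks *complete* if $\mathcal A(X_0)$ determines $X_0$ for every $x_0\in\mathbb C^d$. We call them *$\Gamma$-stable* if
$$\|Z\|_F\le\Gamma\,\|\mathcal A(Z)\|_2 \tag{I.2}$$
for all $Z=T(xx^*-zz^*)$. They are *convexly $\Gamma$-stable* if (I.2) holds for all Hermitian band matrices whose blocks $Z_\ell$ each have at most one negative eigenvalue. Each of these three properties implies the previous one.

The families in [1]–[4] have at least $p(2\delta-p)$ masks. One can do better by solving a separate phase retrieval problem in every window. This gives completeness with $4\delta-4$ generic masks [5], and stable convex recovery with $C\delta$ masks [6]. To our knowledge, these are the smallest published counts that cover all signals for general $p$ and $\delta$.

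Constant redundancy is known for signals without zeros [7]. Logarithmically many masks suffice for coded diffraction patterns [8], but these correspond to filters of the full length $d$.

### C. Recovery Algorithm

We replace the linear inversion in BPR by a windowed form of PhaseLift [6].

**Algorithm 1. BPR with a convex first step**

**Input:** measurements $y$ as in (I.1).

**Output:** estimates $X$ of $X_0$ and $x$ of $x_0$.

1. Let $X$ minimize $\|\mathcal A(X)-y\|_2$ over all band matrices with $X_\ell\succeq0$ for every $\ell$.
2. Compute $x$ from $X$ by steps 2–4 of Algorithm 1 in [1].

Each block of $X-X_0$ has at most one negative eigenvalue, and $\|\mathcal A(X-X_0)\|_2\le2\|\mathbf n\|_2$. Convexly $\Gamma$-stable masks therefore give
$$\|X-X_0\|_F\le2\Gamma\|\mathbf n\|_2\qquad\text{for every }x_0. \tag{I.3}$$
This takes the place of the bound $\sigma_{min}^{-1}\|\mathbf n\|_2$, which is all that the analysis in [1] uses about the first step. Our results concern the band. The passage from the band to $x_0$ necessarily deteriorates as $d/\delta$ grows [9].

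## II. Results

### A. Stable convex recovery

**Theorem II.1.** *There are $K\le Cp\log^{44}(2\delta')$ masks of norm at most $1$ that are convexly $C\sqrt\delta$-stable for every $d$.*

The standard basis masks of [1, Theorem II.3] have norm at most $\sqrt2$ and satisfy $\sigma_{min}^{-1}\le0.5+\sqrt{2\delta}$. Theorem II.1 gives a noise bound of the same order with fewer masks, by a factor $\delta/\mathrm{polylog}(\delta')$. The masks are obtained by the probabilistic method. The exponent is not optimized, and the gain is asymptotic.

The proof cuts the band into squares whose size is proportional to their distance from its edge. On each square, short filters spread the entries out, after which a few diagonals detect them. Polarization along a set with small Fourier coefficients was used for full-length masks in [10]. We also use a lemma of Rudelson and Vershynin [11] and the main estimate of [6].

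### B. Deterministic masks at redundancy four

For $0<q<1$, consider the $4p$ truncated Gaussians
$$(m_{t,\nu})_k=q^{(2k-t)^2}e^{\pi\mathrm i\nu k/\delta},\qquad k\in[\delta], \tag{II.1}$$
where $\nu\in\{0,1\}$ and $\delta+2-p\le t\le\delta+1+p$ is an integer.

**Theorem II.2.** *The following hold for all $d$ simultaneously.*

*(a) If $q\le\delta^{-3}$, the masks (II.1) are $q^{-2\delta^2}$-stable.*

*(b) If $q\le\delta^{-3}$, the $5p$ masks consisting of (II.1) and $e_1,\dots,e_p$ are convexly $q^{-2\delta^2}$-stable.*

*(c) Almost every family of $4p$ masks is complete. So is (II.1) with $q=e^{-1/a}$, for every rational $a>0$.*

For finite matrices, low rank can be detected on the first nonzero antidiagonal [12], [13], [14]. A periodic band has no first antidiagonal. Instead, the Gaussian weights make each antidiagonal dominant in turn. This is a quantitative form of the Gröbner degeneration of determinantal ideals [15]. The product rule for Gaussians that we use also appears in [16].

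### C. Lower bounds

**Theorem II.3.** *Consider any $K$ masks.*

*(a) If they are complete for some $d$ divisible by $2\delta-p$, then*
$$K>4p-\frac{2\log_2\delta+5}{2\delta'-1}.$$

*(b) If they have norm at most $1$ and are $\Gamma$-stable for some $d$, then $K\Gamma^2\ge p(\delta-1)$.*

*(c) If, in addition to the hypotheses of (b), $\delta$ divides $d$, then*
$$\big(1+4K\Gamma/\sqrt{p\delta}\big)^K\ge\delta/2 .$$

Part (a) rests on the topological bound of [13]. Together with Theorem II.2, it shows that for $\delta'\ge\log_2\delta+3$ the least number of masks that are complete for all $d$ is exactly $4p$.

By (a) and (b), the masks of Theorem II.1 are optimal up to logarithmic factors both in their number and in their noise constant. By (c), $\Gamma\le C\sqrt\delta$ forces $K\ge c\log\delta/\log\log\delta$ for large $\delta$. Hence, for bounded $p$, the logarithmic factor in Theorem II.1 cannot be removed entirely.

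## III. Proofs

### A. Theorem II.1

Put $r=\delta'$ and $L=\log(2r)$. For a finitely supported $g$, let $(\Phi_ga)_i=\sum_u\bar g_ua_{i+u}$. For a matrix $B$, let $B^{gh}=\Phi_gB\Phi_h^*$, that is,
$$B^{gh}_{ij}=\sum_{u,v}\bar g_uB_{i+u,j+v}h_v .$$
The operator $P_E$ sets the coordinates in $E$ to zero.

#### 1) Filters that tolerate erasures

**Lemma III.1.** *For $1\le N\le r$ there is a set $\mathcal G$ of at most $CL$ unit vectors supported in $[N]_0$, each with $\|\Phi_g\|\le CL$ on $\ell^2(\mathbb Z)$, such that*
$$\|B\|_F^2\le196\sum_{g,h\in\mathcal G}\|P_EB^{gh}P_E\|_F^2 \tag{III.1}$$
*for all finitely supported $B$ and all $E\subset\mathbb Z$ with $|E|\le cN/L^4$.*

*Proof.* We use the following consequence of [11, Lemma 3.5]. Let $x_1,\dots,x_N\in\mathbb C^N$ have entries of modulus at most $1$, let $x^E$ denote restriction to $E$, and let $\epsilon_k$ be independent random signs. Then
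$$\mathbb E\max_{|E|\le s}\Big\|\sum_k\epsilon_kx_k^E(x_k^E)^*\Big\|\le C\sqrt s\,\log^2(2N)\max_{|E|\le s}\Big\|\sum_kx_k^E(x_k^E)^*\Big\|^{1/2}.$$
Take the $x_k$ to be the characters of $\mathbb Z_N$. For some choice of signs, $U=N^{-1}\sum_k\epsilon_kx_kx_k^*$ is then a unitary circulant whose principal submatrices of size at most $s=cN/L^4$ have norm at most $1/4$.

Write $(Uv)_i=\sum_{u\in[N]_0}w_uv_{i+u}$ and $\hat w(\theta)=\sum_uw_ue^{\mathrm i\theta u}$. Then $\|w\|_2=1$, and $|\hat w|=1$ on $\frac{2\pi}N\mathbb Z$. The Lebesgue constant for interpolation at roots of unity gives $\|\hat w\|_\infty\le CL$, and Bernstein's inequality gives $\|\hat w'\|_\infty\le CNL$. So the circulant $U_\phi$ generated by $w_ue^{\mathrm i\phi u}$ satisfies $\|U_\phi-U\|\le1/4$ whenever $|\phi|\le c/(NL)$.

Fix such a $\phi$, a set $E\subset\mathbb Z_N$ with $|E|\le s$, and $v\in\mathbb C^N$. The part $v'=v-P_Ev$ satisfies $\|P_EU_\phi v'\|\ge\frac12\|v'\|$. Hence $\|v'\|\le2\|P_EU_\phi v\|+\frac52\|P_Ev\|$, and
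$$\|v\|^2\le14\big(\|P_Ev\|^2+\|P_EU_\phi v\|^2\big). \tag{III.2}$$

Let $\psi$ run through a $c/(NL)$-net of $[0,2\pi/N]$ with at most $CL$ points. Let $\mathcal G$ consist of the unit impulse $e_0$ and the vectors $g^\psi$ with $\overline{g^\psi_u}=w_ue^{-\mathrm i\psi u}$. The norm bounds follow from those for $w$.

For a finitely supported sequence $a$ and $\theta\in[0,2\pi/N]$, define $a^\theta\in\mathbb C^N$ by
$$a^\theta_i=\sum_{n\equiv i\ (\mathrm{mod}\ N)}a_ne^{-\mathrm i\theta n}.$$
The mean of $|a_i^\theta|^2$ over $\theta$ is $\sum_{n\equiv i}|a_n|^2$, and $(\Phi_{g^\psi}a)^\theta=U_{\theta-\psi}a^\theta$.

Given $E\subset\mathbb Z$ with $|E|\le s$, apply (III.2) to $a^\theta$ and $E\bmod N$, using the net point $\psi$ nearest to $\theta$. Bound the right side by the sum over all of $\mathcal G$ and average over $\theta$. This yields
$$\|a\|^2\le14\sum_{g\in\mathcal G}\|P_E\Phi_ga\|^2 .$$
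Applying this to the columns and then to the rows of $B$ proves (III.1). ∎

#### 2) Sampling diagonals

**Lemma III.2.** *For $n\ge1$ and $0<\lambda<1$ there is $D\subset\mathbb Z_n$ with $|D|\le C\lambda^{-2}\log(2n)$ and the following property. For every $n\times n$ matrix $A$ and every $t>0$, there is a set $E$ with $|E|\le2t$ and*
$$\|P_EAP_E\|_F^2\le n\sum_{(j-i)\bmod n\,\in D}|A_{ij}|^2+\frac{\lambda n}{t}\|A\|_*^2 .$$

*Proof.* By Hoeffding's inequality, there is a probability distribution $\pi$ on $\mathbb Z_n$, with support $D$ of the stated size, whose nontrivial Fourier coefficients have modulus at most $\lambda$. The matrix $(\pi(j-i))_{i,j}$ is then within $\lambda$, in operator norm, of the matrix with all entries $1/n$.

By the singular value decomposition, $A_{ij}=\langle a_i,b_j\rangle$ with $\sum_i\|a_i\|^2=\sum_j\|b_j\|^2=\|A\|_*$. Let $E$ be the set of $i$ for which $\|a_i\|^2$ or $\|b_i\|^2$ exceeds $\|A\|_*/t$. Then $|E|\le2t$.

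Put $F_{ij}=|(P_EAP_E)_{ij}|^2$. For $i,j\notin E$ we have $F_{ij}=\langle a_ia_i^*,b_jb_j^*\rangle_F$, and the other entries vanish. Therefore
$$\|F\|_*\le\Big(\sum_{i\notin E}\|a_i\|^4\Big)^{1/2}\Big(\sum_{j\notin E}\|b_j\|^4\Big)^{1/2}\le\frac{\|A\|_*^2}t .$$
The claim follows from $\frac1n\sum_{i,j} F_{ij}\le\sum_{i,j}\pi(j-i)F_{ij}+\lambda\|F\|_*$. ∎

#### 3) One square

**Lemma III.3.** *Let $0<\varepsilon<1$ and $1\le M\le r$. Put $Q=\{-M,\dots,M\}^2$ and $Q^+=\{-2M,\dots,2M\}^2$. There are $N\ge1$, a set $\mathcal G$ of unit vectors supported in $[N]_0$, and $\Delta\subset\mathbb Z$ with $|\mathcal G|^2|\Delta|\le CL^{39}\varepsilon^{-4}$, such that every matrix $Y$ on $Q^+$ satisfies*
$$\|Y_Q\|_F^2\le CM\sum_{g,h\in\mathcal G}\sum_{(i,j)}|Y^{gh}_{ij}|^2+\varepsilon\|Y\|_*^2 .$$
*The inner sum runs over the pairs with $j-i\in\Delta$ and $(i,j)+[N]_0^2\subset Q^+$.*

*Proof.* Let $J=\lceil C_1L^6/\varepsilon\rceil$, where $C_1$ is a large absolute constant. If $M<J$, take $N=1$, $\mathcal G=\{e_0\}$ and $\Delta=\{-2M,\dots,2M\}$.

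Otherwise let $N=\lfloor M/J\rfloor$ and take $\mathcal G$ from Lemma III.1. The squares $Q_k=\{-M-kN,\dots,M+kN\}^2$, $0\le k\le J$, lie between $Q$ and $Q^+$. For some $k\ge1$, the part of $Y$ on the frame $Q_k\setminus Q_{k-1}$ has squared norm at most $\|Y\|_F^2/J$. Let $B$ be $Y_{Q_k}$ extended by zero.

Let $A^{gh}$ be the restriction of $B^{gh}$ to the square of those $(i,j)$ with $(i,j)+[N]_0^2\subset Q_k$. On that square it equals $Y^{gh}$, and $\|A^{gh}\|_*\le CL^2\|Y\|_*$. For every other $(i,j)$, the set $(i,j)+[N]_0^2$ misses $Q_{k-1}$. The remaining entries of $B^{gh}$ therefore depend only on the frame, and
$$\|B^{gh}-A^{gh}\|_F^2\le CL^4\|Y\|_F^2/J .$$

Regard each $A^{gh}$ as a matrix on $Q^+$. Apply Lemma III.2 to it with $n=4M+1$ and $t=cN/(2L^4|\mathcal G|^2)$, where $c$ is the constant in Lemma III.1. Note that $n/t\le CJL^6$. The union $E$ of the resulting exceptional sets has size at most $cN/L^4$, so (III.1) gives
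$$\|B\|_F^2\le196\,n\sum_{g,h}\ \sum_{(j-i)\bmod n\,\in D}|A^{gh}_{ij}|^2+C\Big(\lambda JL^{12}+\frac{L^6}{J}\Big)\|Y\|_*^2 .$$
Choose $\lambda=c\varepsilon/(JL^{12})$ with $c$ small. The last coefficient is then at most $\varepsilon$, and $|D|\le CL^{37}\varepsilon^{-4}$.

Let $\Delta$ be the set of integers in $[-4M,4M]$ whose residue lies in $D$, so that $|\Delta|\le2|D|$. Since $\|Y_Q\|_F\le\|B\|_F$, the lemma follows. ∎

#### 4) Shift length one

Let $\mathcal P$ be the set of pairs $(M,\tau)$ such that $M\ge1$ is a power of two and
$$\tau=\pm(r-1-kM),\qquad k\in\{4,5,6,7\},\quad kM\le r-1 .$$
Then $|\mathcal P|\le CL$ and $\sum_{\mathcal P}M\le Cr$. Given $(M,\tau)$, put $I_a=a+\{-2M,\dots,2M\}$. Since $|\tau|+4M+1\le r$, the set $I_a\cup I_{a+\tau}$ lies in an interval of length $r$.

**Lemma III.4.** *For $0<\varepsilon<1$ there is a list $\mathcal F\subset\mathbb C^r$ of at most $CL^{40}\varepsilon^{-4}$ vectors of norm at most $1$, containing $e_1$ and independent of $d'$, with the following property. Every complex band matrix $Y$ with shift length $1$, window length $r$ and period $d'$ satisfies*
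$$\|Y\|_F^2\le Cr\sum_{f\in\mathcal F}\sum_{\ell\in[d']_0}|f^*Y_\ell f|^2+\varepsilon\sum_{(M,\tau)\in\mathcal P}\frac1M\sum_{a\in[d']}\|Y_{I_a\times I_{a+\tau}}\|_*^2 .$$

*Proof.* Consider an entry $(i,j)$ with $b:=r-1-|j-i|\ge4$. Choose $M$ with $4M\le b<8M$, put $k=\lfloor b/M\rfloor$, and give $\tau$ the sign of $j-i$. Then $|j-i-\tau|<M$. Hence $(i,j)\in(a,a+\tau)+Q$ for more than $M$ values of $a$.

For each $(M,\tau)\in\mathcal P$, apply Lemma III.3 to the square centered at $(a,a+\tau)$, divide by $M$, and sum over $a\in[d']$. A given term $|Y^{gh}_{ij}|^2$ occurs for at most $4M+1$ values of $a$. So the squared norm of all entries with $b\ge4$ is bounded by the $\varepsilon$-term in the statement plus
$$Cr\sum_{(M,\tau)}\ \sum_{g,h}\ \sum_\kappa\ \sum_{i\in[d']}|Y^{gh}_{i,i+\kappa}|^2 .$$
Here $\kappa$ runs over the elements of $\tau+\Delta$ with $|\kappa|+N\le r$. The entries with $b<4$ fill at most eight diagonals. They contribute terms of the same form, with $g=h=e_0$ and $N=1$.

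Finally, put $\ell=\min(i,i+\kappa)-1$. Then $Y^{gh}_{i,i+\kappa}=\tilde g^*Y_\ell\tilde h$, where $\tilde g,\tilde h\in\mathbb C^r$ are translates of $g,h$ that do not depend on $i$. By polarization,
$$\tilde g^*Y_\ell\tilde h=\sum_{\omega^4=1}\bar\omega\,f_\omega^*Y_\ell f_\omega,\qquad f_\omega=\tfrac12(\tilde g+\omega\tilde h).$$
Let $\mathcal F$ list $e_1$ and all these vectors $f_\omega$, with repetitions. ∎

#### 5) General shift length

We first claim that there are $n\le Cp$ vectors $h_k\in\mathbb C^p$ of norm at most $1$ such that
$$\|H\|_*^2\le Cp\sum_k|h_k^*Hh_k|^2 \tag{III.3}$$
for every Hermitian $H$ with at most one negative eigenvalue.

Draw $a_1,\dots,a_n$ uniformly from the sphere of radius $\sqrt p$, where $n$ is a large constant multiple of $p$. By [6, Theorem 1.3], with probability $1-O(e^{-cp})$, all matrices $H=P-vv^*$ with $P\succeq0$ satisfy
$$\|H\|_F\le\frac Cn\sum_k|a_k^*Ha_k| .$$
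With probability of the same form, $\frac12I\preceq\frac1n\sum_ka_ka_k^*\preceq2I$. If $p$ is too small for these bounds to be useful, we work in a larger fixed dimension and discard the extra coordinates.

Take $P$ and $v$ from the spectral decomposition of $H$. Then $\|v\|^2\le\|H\|_F$ and
$$\tfrac12\operatorname{tr}P\le\frac1n\sum_k|a_k^*Ha_k|+2\|v\|^2 .$$
Thus $\|H\|_*\le\frac Cn\sum_k|a_k^*Ha_k|$. The Cauchy–Schwarz inequality gives (III.3) with $h_k=a_k/\sqrt p$.

Our masks are $f\otimes h_k$ with $f\in\mathcal F$ and $k\in[n]$. Let $Z$ be a Hermitian band matrix whose blocks $Z_\ell$ have at most one negative eigenvalue. The $p\times p$ matrices
$$H^f_\ell=(f\otimes I)^*Z_\ell(f\otimes I)$$
inherit this property. By (III.3),
$$\sum_{f,\ell}\|H_\ell^f\|_*^2\le Cp\,\|\mathcal A(Z)\|_2^2 . \tag{III.4}$$

For $\alpha,\beta\in[p]$, define $Y^{\alpha\beta}_{uv}=Z_{(u-1)p+\alpha,\,(v-1)p+\beta}$. These are band matrices with shift length $1$, and $f^*Y_\ell^{\alpha\beta}f=(H^f_\ell)_{\alpha\beta}$. Summing Lemma III.4 over $\alpha,\beta$ and using (III.4), we obtain
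$$\|Z\|_F^2\le C\delta\|\mathcal A(Z)\|_2^2+\varepsilon\sum_{(M,\tau)}\frac1M\sum_a\sum_{\alpha,\beta}\|Y^{\alpha\beta}_{I_a\times I_{a+\tau}}\|_*^2 . \tag{III.5}$$

Fix $(M,\tau)$. Let $R_a$ be the principal submatrix of $Z$ on the indices $(u-1)p+\alpha$ with $u\in I_a\cup I_{a+\tau}$ and $\alpha\in[p]$. It lies in a single window.

Factor $R_a=AB^*$ with $\|A\|_F^2=\|B\|_F^2=\|R_a\|_*$. Let $A_\alpha$ and $B_\alpha$ collect the rows belonging to $\alpha$. The matrix $Y^{\alpha\beta}_{I_a\times I_{a+\tau}}$ is a submatrix of $A_\alpha B_\beta^*$, so its nuclear norm is at most $\|A_\alpha\|_F\|B_\beta\|_F$. The innermost sum in (III.5) is therefore at most $\|R_a\|_*^2$.

Since $R_a$ has at most one negative eigenvalue,
$$\|R_a\|_*\le2\|R_a\|_F+|\operatorname{tr}R_a| .$$
The diagonal $p\times p$ blocks of $R_a$ are the matrices $H^{e_1}_{u-1}$, and there are at most $8M+2$ of them. Each $u$ lies in $I_a\cup I_{a+\tau}$ for at most $8M+2$ values of $a$. The Cauchy–Schwarz inequality and (III.4) now give
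$$\frac1M\sum_a\|R_a\|_*^2\le C\|Z\|_F^2+CMp\,\|\mathcal A(Z)\|_2^2 .$$
Summing over $\mathcal P$ and substituting into (III.5) yields
$$\|Z\|_F^2\le C\delta\|\mathcal A(Z)\|_2^2+C\varepsilon L\|Z\|_F^2 .$$
The constants do not depend on $\varepsilon$, so the choice $\varepsilon=c/L$ absorbs the last term. The number of masks is $n|\mathcal F|\le CpL^{44}$. ∎

### B. Theorem II.2

We prove (a) and (b) together. In case (a) we allow any complex band matrix $Z$ with $\operatorname{rank}Z_\ell\le2$ for all $\ell$. Put
$$\rho=q^2,\qquad\zeta=e^{\pi\mathrm i/\delta},\qquad V_{ij}=\rho^{(i-j)^2}Z_{ij}.$$

#### 1) One antidiagonal

Each $s\in\mathbb Z$ can be written uniquely as $s=2\ell p+t$ with $t$ in the range of (II.1). A pair $(i,j)$ with $i+j=s$ lies in $W_k\times W_k$ exactly when
$$|i-j|+|s-2kp-\delta-1|\le\delta-1 .$$
The choice $k=\ell$ minimizes the second term. So the whole antidiagonal $i+j=s$ of the band lies in $W_\ell\times W_\ell$.

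Let $\mu_s$ be the maximum of $|V_{ij}|$ on this antidiagonal, and let $\mu_s^*$ be its maximum on $W_\ell\times W_\ell$. Define
$$G_{ij}=q^{(2i-s)^2}Z_{ij}\,q^{(2j-s)^2}=\rho^{(i+j-s)^2}V_{ij},\qquad i,j\in W_\ell .$$
The matrix $G$ agrees with $V$ on the antidiagonal, and its other entries have modulus at most $\rho\mu_s^*$. The masks $m_{t,0}$ and $m_{t,1}$ at shift $\ell$ measure
$$y_{s,\nu}=\sum_{i,j}\zeta^{\nu(j-i)}G_{ij},\qquad\nu\in\{0,1\}.$$

In case (a), $G$ has rank at most $2$. Suppose that three antidiagonal entries had modulus greater than $2\rho\mu_s^*$. After a permutation of columns, they would form the diagonal of a strictly diagonally dominant $3\times3$ submatrix, which is impossible. In this case we set $z_s=0$.

In case (b), $G$ has at most one negative eigenvalue. Its antidiagonal part differs from it by at most $\delta\rho\mu_s^*$ in operator norm. That part has eigenvalues $\pm|G_{ij}|$ for each pair $i<j$ with $i+j=s$. By Weyl's inequality, at most one such pair has modulus greater than $\delta\rho\mu_s^*$. We set $z_s=|Z_{s/2,s/2}|$ for even $s$ and $z_s=0$ for odd $s$. The masks $e_1,\dots,e_p$ measure each diagonal entry of $Z$ exactly once.

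In both cases, all entries of $G$ have modulus at most $\delta\rho\mu_s^*$, apart from at most two antidiagonal entries $v_1,v_2$ and, in case (b), the central entry. Hence
$$y_{s,\nu}=v_1\zeta^{\nu k_1}+v_2\zeta^{\nu k_2}+\xi_\nu,\qquad|\xi_\nu|\le\delta^3\rho\mu_s^*+z_s ,$$
where $k_1-k_2$ is even and $0<|k_1-k_2|\le2\delta-2$. If there are fewer than two exceptional entries, the missing $v$'s are set to zero.

We have $|\zeta^{k_1}-\zeta^{k_2}|\ge2\sin(\pi/\delta)\ge4/\delta$. Solving for $v_1$ and $v_2$ gives
$$\mu_s\le\frac\delta4\big(|y_{s,0}|+|y_{s,1}|+2z_s\big)+\frac12\delta^4\rho\,\mu_s^* . \tag{III.6}$$

#### 2) Summation

We take $\ell^2$ norms over $s$ modulo $2d$. Since $(\mu_s^*)^2\le\sum_{|s'-s|<2\delta}\mu_{s'}^2$, we have $\|\mu^*\|_2\le2\sqrt\delta\,\|\mu\|_2$. Thus (III.6) implies
$$\|\mu\|_2\le\delta\|\mathcal A(Z)\|_2+\delta^{9/2}\rho\,\|\mu\|_2 .$$
As $\delta^{9/2}\rho\le\delta^{-3/2}<1/2$, it follows that $\|\mu\|_2\le2\delta\|\mathcal A(Z)\|_2$. Each antidiagonal has at most $\delta$ entries, so
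$$\|Z\|_F\le\sqrt\delta\,\rho^{-(\delta-1)^2}\|\mu\|_2\le q^{-2\delta^2}\|\mathcal A(Z)\|_2 .$$
This proves (a) and (b).

#### 3) Generic masks

Fix $d$. The complex band matrices with all blocks of rank at most $2$ form an algebraic cone defined over $\mathbb Q$. Let $\Sigma$ be the set of tuples $(u_j,v_j)_{j\in[4p]}$ of vectors in $\mathbb C^\delta$ for which some nonzero $Z$ in this cone satisfies $u_j^TZ_\ell v_j=0$ for all $j$ and $\ell$. By elimination theory, $\Sigma$ is Zariski closed and defined over $\mathbb Q$. Masks $m=(m_j)$ with $(\bar m,m)\notin\Sigma$ are complete.

Write $m(q)$ for the family (II.1). The proof of (a) shows that $(\overline{m(q)},m(q))\notin\Sigma$ for $q=\delta^{-3}$. So some polynomial $R$ with rational coefficients vanishes on $\Sigma$ but not at this point. Then $R(\bar m,m)$ is a nonzero polynomial in the real and imaginary parts of $m$, and it vanishes only on a null set.

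Likewise, $R(\overline{m(q)},m(q))$ is a nonzero polynomial in the real variable $q$, with algebraic coefficients. It cannot vanish at the transcendental number $e^{-1/a}$. Since there are only countably many $d$, part (c) follows. ∎

### C. Theorem II.3

*(a)* Put $k=2\delta'-1$ and $n=kp=2\delta-p$, and consider signals of period $n$. Any two residues modulo $k$ have representatives at distance at most $\delta'-1$. So any two residues modulo $n$ have representatives in a common window, and $T(xx^*)$ determines such a signal up to a global phase.

The measurements repeat after $k$ shifts. Complete masks therefore yield $kK$ intensity measurements on $\mathbb C^n$ that are injective up to a global phase. By [13], any such system has at least $4n-2\alpha(n-1)-3$ measurements, where $\alpha$ counts the ones in the binary expansion. Since $\alpha(n-1)\le\log_2n<\log_2\delta+1$, dividing by $k$ proves (a).

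*(b)* For each pair $i<j$ in the band, taken modulo the period, and each $\omega\in\{1,\mathrm i\}$, consider
$$Z=(\omega e_ie_j^*+\bar\omega e_je_i^*)/\sqrt2 .$$
These $d(2\delta-p-1)$ matrices are orthonormal. Each has the form $T(xx^*-zz^*)$, with $x,z=2^{-3/4}(e_i\pm\bar\omega e_j)$.

By Bessel's inequality, the values $\|\mathcal A(Z)\|_2^2$ sum to at most $d'\sum_j\|m_j\|_2^4\le d'K$. By stability, each of them is at least $\Gamma^{-2}$. Hence $K\Gamma^2\ge p(2\delta-p-1)\ge p(\delta-1)$.

*(c)* For $t\in[\delta]$, let $x^t_k=e^{2\pi\mathrm itk/\delta}$. The measurements of $x^t$ at every shift form the same vector $v^t\in\mathbb R^K$. By Parseval's identity, the mean of $\|v^t\|_1$ over $t$ is at most $K$. So at least $\delta/2$ of these vectors lie in the $\ell^1$ ball of radius $2K$.

For $t\ne t'$, the signals $x^t$ and $x^{t'}$ are orthogonal on each of $d/\delta$ disjoint windows. Their bands therefore have squared distance at least $2d\delta$. Stability gives $2d\delta\le\Gamma^2d'\|v^t-v^{t'}\|_2^2$, and so
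$$\|v^t-v^{t'}\|_1\ge\sqrt{p\delta}/\Gamma .$$
Comparing volumes of $\ell^1$ balls proves (c). ∎

## IV. Conclusions and further steps

The requirement $K\ge p(2\delta-p)$ comes from linear inversion and not from the measurement model. For $\delta'\ge\log_2\delta+3$, the exact threshold for recovering the band of every signal, at every length, is $4p$. A polylogarithmic factor more gives convex recovery with nearly optimal stability.

Our masks are not modulations of a single probe, and the constants in both constructions are too large for direct practical use. We also leave open whether $C(p+\log\delta)$ masks can achieve $\Gamma\le C\sqrt\delta$, and what the exact threshold is when $\delta'<\log_2\delta+3$.
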